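\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bK}{\bar{K}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Capacity Regions and Strong Converses for a Larger Class of Z-interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Goldsmith found the capacity region of the finite-alphabet Z-interference channels that meet two conditions. The conditional output entropy at the interfered receiver must not depend on that user's codeword, and one input distribution must attain the overall maximum output entropy against every interference. The second condition forces this input to hide the interference completely. We determine the capacity region of a strictly larger class, in which both conditions may fail. We first prove an upper bound for finite-alphabet Z-interference channels that holds at every blocklength. We then impose a single-letter divergence inequality on the interfered link, and require the interferer's own receiver to be less noisy than the part of the interference that cannot be hidden. Under these assumptions the Han/Kobayashi region is the capacity region, and outside it the probability that both messages are decoded vanishes exponentially. Both assumptions hold throughout the class of Liu and Goldsmith. The divergence inequality also holds for modulo-additive links with receiver side information about the interference, and for finite-field fading links with arbitrary interference. We compute the capacity region of a binary channel for which the Liu--Goldsmith upper bound is loose, and show by an explicit example that the less noisy assumption cannot be dropped.
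\end{abstract}

\newpage

\section{Introduction}
Two senders that share a medium, each addressing its own receiver, form an interference channel. Its capacity region has been found only for special classes. For finite alphabets these include channels with strong interference \cite{CE87}, certain deterministic and semideterministic channels \cite{EC82,CM09}, certain degraded channels \cite{Benzel,LU08}, and two more recent classes due to Gohari, Nair and Zhao \cite{GNZ}. The Han/Kobayashi region \cite{HK} is optimal in all of these cases. It is not optimal in general, as Nair, Xia and Yazdanpanah showed \cite{NXY}. An exponential strong converse is known under strong interference \cite{KK}.

In a Z-interference channel only Receiver 2 hears the other user. The work closest to this paper is that of Liu and Goldsmith \cite{LG}. They proved an upper bound for channels in which the conditional output entropy at Receiver 2 is the same for all codewords of Transmitter 2. They showed that the bound is tight if, in addition, one distribution of $X_2$ attains the overall maximum of $H(Y_2)$ whatever the distribution of $X_1$. Under that distribution $Y_2$ is independent of $X_1$. Their capacity theorem therefore excludes a receiver that has a separate noisy look at the interference, or one whose own signal sometimes fades and leaves the interference exposed. Zhu and Guo \cite{ZG} solved one model of the latter kind, in which all three links are layered erasure channels.

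In this paper we allow part of the interference to remain visible, and we allow the codeword of Transmitter 2 to change the way the interference is received. All alphabets are finite. Our upper bound, Theorem \ref{converse}, needs neither condition of \cite{LG}. It contains a penalty term, and our first assumption, Condition A, is that this term is zero. Our second assumption, Condition B, holds in particular when Receiver 1 is less noisy than the visible part of the interference. Under Conditions A and B, Theorem \ref{capacity} gives the capacity region and an exponential strong converse. These conditions cover every channel in the capacity theorem of \cite{LG}, where the converse is weak, and also channels that violate both of its hypotheses. Theorem \ref{counter} shows that Condition A alone is not enough.

The converse compares the output of each codeword of Transmitter 2 with a reference distribution that keeps the memory of the interferer's codebook. A chain rule argument then replaces the second codebook by a memoryless input. After this step, a single auxiliary random variable yields all three Han/Kobayashi constraints. The other tools are borrowed. The choice of auxiliary variable follows \cite{LG} and rests on an identity of K\"orner and Marton \cite{KMimage}. Auxiliary receivers in converse proofs are developed systematically in \cite{GN}. The passage to arbitrary error probability uses the smoothing method of Liu, van Handel and Verd\'u \cite{LHV}.

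Section \ref{model} states the conditions and gives channels that satisfy them. Section \ref{upper} presents the upper bound, Section \ref{lower} recalls the achievable region, and Section \ref{comparison} compares the two. Section \ref{region} contains the capacity theorem and two examples, and Section \ref{conclusions} concludes. The longer proofs are in the Appendix, Section \ref{appendix}.

\section{System Model} \label{model}
The channel is memoryless, with finite alphabets $\mathcal{X}_1,\mathcal{X}_2,\mathcal{Y}_1,\mathcal{Y}_2$ and transition probabilities $V_1(y_1|x_1)$ and $V_2(y_2|x_1,x_2)$. In an $(M_1,M_2,n)$ code, Transmitter $k$ maps a message in $\{1,\dots,M_k\}$ to a word in $\mathcal{X}_k^n$, and Receiver $k$ estimates that message from $Y_k^n$. The messages are independent and uniform. The \emph{success probability} $\eta$ is the probability that both estimates are correct. The capacity region $\mathcal{C}$ is the closure of the set of rate pairs attainable with $\eta\to1$. Logarithms are natural unless stated otherwise, and $x^+=\max(x,0)$.

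For two channels $V,V'$ with input $X_1$ and outputs $Y,Y'$, we write $V\succeq V'$ if $V$ is \emph{less noisy} than $V'$ \cite{KMcomp}. This means that $I(U;Y)\ge I(U;Y')$ for every $p(u,x_1)$. We write $pV$ for the output distribution of $V$ under the input distribution $p$, and $p\ll r$ if the support of $p$ lies in that of $r$.

The hypotheses of \cite{LG} are the following, with the two inputs independent.

\medskip\noindent
{\bf Condition 1}: For every $n$ and every distribution of $X_1^n$, the entropy $H(Y_2^n|X_2^n=x_2^n)$ takes the same value for all $x_2^n$.

\medskip\noindent
{\bf Condition 2}: Some $p^*(x_2)$ gives $H(Y_2)=\tau$ for every $p(x_1)$, where $\tau=\max_{p(x_1)p(x_2)}H(Y_2)$.

\medskip
To state our conditions, put $K_a(y|x_1)=V_2(y|x_1,a)$ for $a\in\mathcal{X}_2$. Call a transition matrix $\pi(b|a)$ on $\mathcal{X}_2$ a \emph{dither} if
\begin{align}
\bK=\sum_{b}\pi(b|a)K_b \label{Kbar}
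\end{align}
does not depend on $a$. Dithers always exist, since $\pi(b|a)=p^*(b)$ is one for any $p^*$. We call $\bK$ the \emph{residual channel}. It describes what Receiver 2 sees of $X_1$ when the input of Transmitter 2 is randomized by $\pi$.

Let $\delta(\pi)$ be the least $\delta\in[0,\infty]$ such that
\begin{align}
D(pK_a\|r\bK)\le\sum_{b:\,\pi(b|a)>0}\pi(b|a)\,D(pK_b\|r\bK)+\delta \label{defect}
\end{align}
for all $a\in\mathcal{X}_2$ and all distributions $p\ll r$ on $\mathcal{X}_1$. The sum is finite because $\pi(b|a)K_b\le\bK$. If $\bK$ has no zero entries, then $\delta(\pi)<\infty$.

\medskip\noindent
{\bf Condition A}: There is a dither $\pi$ with $\delta(\pi)=0$.

\medskip
In words, dithering a letter never brings its output closer, on average, to an output distribution of the residual channel. The second condition refers to the same dither.

\medskip\noindent
{\bf Condition B}: There is a function $d$ on $\mathcal{X}_1$ such that $(x_2,y_2)$ determines $d(x_1)$ whenever $V_2(y_2|x_1,x_2)>0$, and the channel from $X_1$ to $(Y_1,d(X_1))$ is less noisy than $\bK$.

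\medskip
With $d$ constant, Condition B reads $V_1\succeq\bK$. This holds, for instance, if $Y_1=X_1$ or if $\bK$ is a degraded version of $V_1$. If $\bK(\cdot|x_1)$ depends on $x_1$ only through such a function $d$, then Condition B holds for every $V_1$.

The next result, proved in Section \ref{propproof}, gives three ways to verify Condition A.

\begin{proposition} \label{classes}
Condition A holds in each of the following cases.
\begin{enumerate}
\item[(a)] Conditions 1 and 2 hold. Here $\pi(\cdot|a)=p^*$, all rows of $\bK$ are equal, and Condition B holds for every $V_1$.
\item[(b)] Condition 1 holds, and a strictly positive $p^*(x_2)$ maximizes $H(Y_2)$ for each fixed $p(x_1)$. The maximum value may depend on $p(x_1)$. Again $\pi(\cdot|a)=p^*$.
\item[(c)] A finite group acts on $\mathcal{X}_2$ and $\mathcal{Y}_2$, with $V_2(gy|x_1,gx_2)=V_2(y|x_1,x_2)$ for every group element $g$, and $V_2(O|x_1,x_2)$ does not depend on $x_2$ for any orbit $O\subseteq\mathcal{Y}_2$. Here $\pi(\cdot|a)$ is uniform on the orbit of $a$, and $\bK$ is equivalent to the channel from $X_1$ to the orbit of $Y_2$.
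\end{enumerate}
\end{proposition}

The requirement on orbits in (c) is automatic if the group is transitive on $\mathcal{X}_2$ or on $\mathcal{Y}_2$. Two families covered by (c) extend models studied earlier.

\begin{enumerate}
\item Let $X_2=(G,A)$, where $G$ lies in a finite abelian group, and let
\begin{align}
Y_2=(G\oplus S,\,Z),\qquad (S,Z)\sim p(z|x_1)\,p(s|z,x_1,a). \label{family1}
\end{align}
Thus $Z$ is side information about the interference, and $A$ lets Transmitter 2 alter the interference. The residual channel is equivalent to $p(z|x_1)$. The modulo-additive example of \cite{LG} has $A$ and $Z$ constant.

In general both Conditions 1 and 2 fail. For instance, let $X_1=(B_0,B_1)$ be two bits, and let $S$ and $Z$ be copies of $B_A$ and $B_0\oplus B_1$ through independent binary symmetric channels with crossover probabilities in $(0,1/2)$. Taking $B_0$ constant and $B_1$ uniform violates Condition 1. Taking $X_1$ constant violates Condition 2.

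\item Over a finite field, let
\begin{align}
Y_2=(F,\,FX_2+S),\qquad (F,S)\sim p(f,s|x_1), \label{family2}
\end{align}
where $F$ is a random matrix and $X_2$ ranges over a vector space. The group consists of the translations of $X_2$. The residual channel reveals $F$ and the coset of $S$ modulo the column space of $F$. The layered erasure channels of \cite{ZG} are of this form.
\end{enumerate}

Finally, although Condition 1 is stated for all $n$, the case $n=1$ implies the rest. By the chain rule, $H(Y_2^n|X_2^n=x_2^n)$ is the entropy of the outputs other than $Y_{2i}$, plus an average of terms $H(pK_{x_{2i}})$ in which $p$ is a conditional distribution of $X_{1i}$ given those outputs. By the case $n=1$, changing $x_{2i}$ does not change this sum.

\section{A New Upper Bound on the Capacity Region} \label{upper}
We use the identity of K\"orner and Marton in the following form.

\begin{lemma}\cite{KMimage,CK} \label{KM}
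For any random variables $S$, $J^n$ and $T^n$,
\begin{align}
I(S;J^n)-I(S;T^n)=\sum_{i=1}^n\left[I(S;J_i|J^{i-1},T_{i+1}^n)-I(S;T_i|J^{i-1},T_{i+1}^n)\right].
\end{align}
\end{lemma}
The $i$th term equals $I(S;J^i,T_{i+1}^n)-I(S;J^{i-1},T_i^n)$, so the sum telescopes. A well-known consequence is that the less noisy order is preserved under products of channels, since in that setting every term is nonnegative.

Let $\mathcal{P}$ be the set of distributions $p(q)p(u,x_1|q)p(x_2|q)$ with $U$ and $Q$ finite. Let $\mathcal{P}_\pi\subseteq\mathcal{P}$ consist of those in which each $p(x_2|q)$ is a row of $\pi$. For a channel $V_J$ from $X_1$ to a finite output $J$, let $\mathcal{G}(p,J)$ be the set of nonnegative pairs with
\begin{align}
R_1&\le I(X_1;Y_1|Q), \label{G1}\\
R_2&\le I(X_2;Y_2|U,Q), \label{G2}\\
R_1+R_2&\le I(X_1;J|U,Q)+I(U,X_2;Y_2|Q), \label{G3}
\end{align}
and put $\mathcal{G}_o(\pi,J)=\bigcup_{p\in\mathcal{P}_\pi}\mathcal{G}(p,J)$.

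It suffices to take $|\mathcal{U}|\le|\mathcal{X}_1|+1$ and $|\mathcal{Q}|\le4$. Indeed, for each $q$ the support lemma \cite{CK} preserves $p(x_1|q)$, $I(X_2;Y_2|U,Q=q)$ and $I(X_1;J|U,Q=q)-H(Y_2|X_2,U,Q=q)$. Carath\'eodory's theorem then applies to the three right-hand sides. In particular, $\mathcal{G}_o(\pi,J)$ is compact.

For a code of length $n$ and success probability $\eta>0$, define
\begin{align}
N=\max(|\mathcal{Y}_1|,|\mathcal{Y}_2|),\qquad \ell=\log\frac{4}{\eta},\qquad
\Delta=2\sqrt{\frac{N\ell}{n}}+\frac{3\ell}{n}. \label{Delta}
\end{align}

\begin{theorem} \label{converse}
Consider any finite-alphabet Z-interference channel. Let $\pi$ be a dither with $\delta(\pi)<\infty$, and let $V_J$ satisfy $V_J\succeq V_1$ and $V_J\succeq\bK$. Then every $(M_1,M_2,n)$ code with success probability $\eta>0$ satisfies
\begin{align}
\left(\Big(\tfrac1n\log M_1-\Delta\Big)^+,\ \Big(\tfrac1n\log M_2-\delta(\pi)-\Delta\Big)^+\right)\in\mathcal{G}_o(\pi,J). \label{finite}
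\end{align}
In particular, $(R_1,(R_2-\delta(\pi))^+)\in\mathcal{G}_o(\pi,J)$ for all $(R_1,R_2)\in\mathcal{C}$.
\end{theorem}

The proof is in Section \ref{converseproof}. Its main step is to bound $\log M_2$ by the divergence between two output distributions of the interferer's codebook. One arises from a fixed codeword of Transmitter 2, and the other from the residual channel. Neither need be a product distribution, but (\ref{defect}) can still be applied one coordinate at a time. This is why (\ref{defect}) involves two different input distributions $p$ and $r$.

\section{Achievable rates} \label{lower}
We use the compact description of the Han/Kobayashi region in \cite{CMGE} and \cite[Theorem 6.4]{EK}. On a Z-interference channel, three of its seven inequalities do not depend on the auxiliary variable of Transmitter 2. When that variable is constant, these three imply the other four. This leaves the following statement.

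\begin{theorem}\cite{HK,CMGE} \label{achievable}
The Han/Kobayashi region of a Z-interference channel is
\begin{align}
\mathcal{G}_I=\bigcup_{p\in\mathcal{P}}\mathcal{G}(p,Y_1),
\end{align}
and $\mathcal{G}_I\subseteq\mathcal{C}$.
\end{theorem}

\section{Comparison of the upper bound with the achievable rates} \label{comparison}
Under Condition 1, the upper bound of \cite{LG} is the union over $\mathcal{P}$ of the regions
\begin{align}
R_1&\le I(X_1;Y_1|U,Q)+\min\big(I(U;Y_1|Q),\,I(U;Y_2|X_2,Q)\big),\nonumber\\
R_2&\le I(U,X_2;Y_2|Q), \label{LGbound}\\
R_1+R_2&\le I(X_1;Y_1|U,Q)+I(U,X_2;Y_2|Q).\nonumber
\end{align}
Its constraint on $R_2$ exceeds (\ref{G2}) by $I(U;Y_2|Q)$, and the role of Condition 2 is to make this excess vanish. Theorem \ref{converse} has the achievable constraint (\ref{G2}) itself, at the price of $\delta(\pi)$ and of the auxiliary receiver $J$. We do not claim that it is contained in (\ref{LGbound}) under Condition 1 alone. The price is bounded as follows.

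\begin{corollary} \label{gap}
Let $\pi$ be a dither with $\delta(\pi)<\infty$, and let $C(\bK)$ be the capacity of its residual channel. If $(R_1,R_2)\in\mathcal{C}$, then
\begin{align}
\big((R_1-C(\bK))^+,\ (R_2-\delta(\pi))^+\big)\in\mathcal{G}_I.
\end{align}
\end{corollary}
To see this, take $J=(Y_1,Z)$, where $Z$ is an output of $\bK$ that is conditionally independent of $Y_1$ given $X_1$. Then $I(X_1;J|U,Q)\le I(X_1;Y_1|U,Q)+C(\bK)$, which settles the case $R_1\ge C(\bK)$. In the other case the first coordinate is zero, and (\ref{G2}) implies the sum constraint.

A better choice of $J$ can close the gap. As an illustration, we recover the known capacity region of the layered erasure model \cite{ZG}. There the inputs are bit vectors, and Receiver 1 sees the top $N_1$ bits of $X_1$. Receiver 2 sees the modulo-2 sum of the top $N_0$ bits of $X_1$ and the top $N_2$ bits of $X_2$, aligned at the bottom. Each receiver knows its own random levels. Condition A holds with $X_2$ uniform, and $\bK$ reveals the top $(N_0-N_2)^+$ bits of $X_1$. Put
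\[
\sigma_l=\Pr[N_1\ge l],\qquad \rho_l=\Pr[N_0\ge l],\qquad \zeta_l=\Pr[N_0-N_2\ge l].
\]
Let $V_J$ be the layered erasure channel that reveals bit $l$ with probability $\max(\sigma_l,\zeta_l)$. Both $V_1$ and $\bK$ are degraded versions of it. Let $h_l$ be the entropy of bit $l$ of $X_1$ given the higher bits and $(U,Q)$. The right-hand sides of (\ref{G2}) and (\ref{G3}) are
\[
\E[N_2]\log2-\sum_l(\rho_l-\zeta_l)h_l
\quad\text{and}\quad
H(Y_2|N_0,N_2,Q)+\sum_l\big(\max(\sigma_l,\zeta_l)-\rho_l\big)h_l.
\]
A uniform $X_1$ maximizes both $I(X_1;Y_1|Q)$ and $H(Y_2|N_0,N_2,Q)$. It also allows any values $h_l\in[0,\log 2]$, by letting $U$ reveal each bit independently with a suitable probability. Since $\rho_l\ge\zeta_l$, setting $h_l=0$ wherever $\zeta_l>\sigma_l$ decreases no bound. After this change $I(X_1;J|U,Q)=I(X_1;Y_1|U,Q)$, so the upper bound is achievable.

\section{Capacity region and strong converse for a subclass of channels} \label{region}
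We now come to the main result.

\begin{theorem} \label{capacity}
Suppose that a finite-alphabet Z-interference channel satisfies Conditions A and B with the dither $\pi$. Then $\mathcal{C}=\mathcal{G}_I$, and $\mathcal{C}$ is the set of nonnegative pairs that satisfy
\begin{align}
R_1&\le I(X_1;Y_1|Q),\\
R_2&\le I(X_2;Y_2|U,Q),\\
R_1+R_2&\le I(X_1;Y_1|U,Q)+I(U,X_2;Y_2|Q)
\end{align}
for some $p\in\mathcal{P}_\pi$ with $|\mathcal{U}|\le|\mathcal{X}_1|+1$ and $|\mathcal{Q}|\le4$.

Moreover, every $(M_1,M_2,n)$ code with success probability $\eta>0$ satisfies
\begin{align}
\left(\Big(\tfrac1n\log M_1-\Delta\Big)^+,\ \Big(\tfrac1n\log M_2-\Delta\Big)^+\right)\in\mathcal{C}. \label{backoff}
\end{align}
For a nonnegative pair $(R_1,R_2)\notin\mathcal{C}$, let $\gamma>0$ be the least number such that $((R_1-\gamma)^+,(R_2-\gamma)^+)\in\mathcal{C}$. Then every code with $M_k\ge e^{nR_k}$, $k=1,2$, has
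\begin{align}
\eta\le4\exp\left(-n\min\left(\frac{\gamma^2}{16N},\frac{\gamma}{6}\right)\right). \label{exponent}
\end{align}
\end{theorem}

\noindent\emph{Proof.}
By Condition B, Theorem \ref{converse} applies with $J=(Y_1,d(X_1))$. Given $p\in\mathcal{P}_\pi$, let $p'\in\mathcal{P}_\pi$ be obtained by replacing $U$ with $U'=(U,d(X_1))$. Given $Q$, the input $X_2$ is independent of $(U,X_1)$. Also, $d(X_1)$ is a function of $(X_2,Y_2)$. Hence
\begin{align}
I(X_2;Y_2|U,Q)&\le I(X_2;Y_2,d(X_1)|U,Q)=I(X_2;Y_2|U',Q),\\
I(X_1;J|U,Q)&=I(X_1;Y_1|U',Q)+H(d(X_1)|U,Q),\\
I(U,X_2;Y_2|Q)&=I(U',X_2;Y_2|Q)-H(d(X_1)|U,Q).
\end{align}
Thus $\mathcal{G}(p,J)\subseteq\mathcal{G}(p',Y_1)$. Since $\delta(\pi)=0$, Theorems \ref{converse} and \ref{achievable} give
\begin{align}
\mathcal{C}\subseteq\mathcal{G}_o(\pi,J)\subseteq\mathcal{G}_o(\pi,Y_1)\subseteq\mathcal{G}_I\subseteq\mathcal{C}.
\end{align}
All of these sets are therefore equal, and (\ref{backoff}) follows from (\ref{finite}). If $M_k\ge e^{nR_k}$, then (\ref{backoff}) forces $\Delta\ge\gamma$. One of the two terms of $\Delta$ is then at least $\gamma/2$, which gives (\ref{exponent}). \hfill$\Box$

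\medskip
By Proposition \ref{classes}(a), Theorem \ref{capacity} covers every channel in the capacity theorem of \cite{LG}. It adds that, at any fixed success probability, the rates exceed the capacity region by at most $O(n^{-1/2})$. By Proposition \ref{classes}(c), it also gives the capacity region of every channel of the form (\ref{family1}) or (\ref{family2}) with $V_1\succeq\bK$.

We next evaluate the region for a channel that satisfies Condition 1 but on which (\ref{LGbound}) is loose. The inputs are binary, and
\begin{align}
Y_1=X_1,\qquad Y_2=(X_2\oplus S,\,Z),\qquad S=X_1\oplus E,\qquad Z=S\oplus E',
\end{align}
where $E$ and $E'$ are independent Bernoulli noises with parameters $\alpha,\beta\in(0,1/2)$. In this example rates are in bits, $h$ is the binary entropy function, and $\alpha*\beta=\alpha(1-\beta)+\beta(1-\alpha)$.

Theorem \ref{capacity} applies with $X_2$ uniform. Let $s$ be the random variable $\min_x\Pr[X_1=x|U,Q]$. Then $H(Y_2|X_2,U,Q)=\E h(s*\alpha)+h(\beta)$ and $H(Y_2|U,Q)=1+\E h(s*\alpha*\beta)$. Using $H(X_1|Q)\le1$ and $H(Y_2|Q)\le2$, we obtain
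\begin{align}
R_1&\le1,\nonumber\\
R_2&\le1-h(\beta)+\E\big[h(s*\alpha*\beta)-h(s*\alpha)\big], \label{binary}\\
R_1+R_2&\le2-h(\beta)+\E\big[h(s)-h(s*\alpha)\big].\nonumber
\end{align}
All three bounds are attained by taking $Q=s$, $U$ a uniform bit, and $X_1$ equal to $U$ flipped with probability $s$. Hence $\mathcal{C}$ is the union of the regions (\ref{binary}) over finitely valued random variables $s\in[0,1/2]$.

The largest value of $R_2$ is $C_2=1-h(\beta)+h(\alpha*\beta)-h(\alpha)$. The second bound in (\ref{binary}) equals $C_2-I(X_1;S|Z,U,Q)$, so it reaches $C_2$ only if $s=0$ almost surely. The largest $R_1$ with $(R_1,C_2)\in\mathcal{C}$ is therefore
\begin{align}
1-h(\alpha*\beta). \label{truecorner}
\end{align}
In (\ref{LGbound}), take uniform inputs, and let $U$ equal $X_1$ with probability $\theta$ and be erased otherwise. That region contains the point
\[
\big(I(X_1;Y_1|U),\,I(U,X_2;Y_2)\big)=\big(1-\theta,\ 1-h(\beta)+\theta(1-h(\alpha))\big).
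\]
When $\theta$ is chosen to make the second coordinate $C_2$, the first is
\begin{align}
\frac{1-h(\alpha*\beta)}{1-h(\alpha)}. \label{LGcorner}
\end{align}
For $\alpha=\beta=0.1$, the values of (\ref{truecorner}) and (\ref{LGcorner}) are about $0.320$ and $0.602$. Their ratio is unbounded as $\alpha\to1/2$.

The capacity theorem of \cite{LG} places no restriction on $V_1$, so one may ask whether Condition B is needed. It cannot be omitted, even in case (b) of Proposition \ref{classes}.

\begin{theorem} \label{counter}
There is a Z-interference channel with $|\mathcal{X}_1|=125$ and $|\mathcal{X}_2|=5$ that satisfies Conditions 1 and A, on which the uniform distribution of $X_2$ maximizes $H(Y_2)$ for every $p(x_1)$, and for which $\mathcal{G}_I\ne\mathcal{C}$.
\end{theorem}

The channel is given in Section \ref{counterproof}. As in \cite{NXY}, the gain comes from coding over two channel uses. Unlike in the example worked out there, the interfered user sends independent symbols.

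\section{Conclusions} \label{conclusions}
We have shown that the Han/Kobayashi region is the capacity region, with an exponential strong converse, for finite-alphabet Z-interference channels that satisfy Conditions A and B. The two conditions have separate roles. Condition A removes any benefit of memory in the input of the interfered user. Condition B then ensures that superposition coding is the best use of memory by the interferer. The class strictly contains that of Liu and Goldsmith, and includes channels on which their upper bound is not tight. When only Condition A holds, the Han/Kobayashi region can be strictly suboptimal. Its loss in $R_1$ is then at most the capacity of the residual channel, but we do not know the capacity region in general.

\section{Appendix} \label{appendix}

\subsection{Proof of Theorem \ref{converse}} \label{converseproof}
Given a distribution of $X_1^n$, let $P_{b^n}$ be the output distribution of $K_{b_1}\otimes\cdots\otimes K_{b_n}$, and let $\bar P$ be the output distribution of $\bK^{\otimes n}$. The proof consists of three lemmas. The first adapts the smoothing argument of \cite{LHV}.

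\begin{lemma} \label{code}
For every $(M_1,M_2,n)$ code with success probability $\eta>0$, there are a distribution of $X_1^n$ and a word $a^n\in\mathcal{X}_2^n$ such that
\begin{align}
\log M_1\le I(X_1^n;Y_1^n)+n\Delta,\qquad \log M_2\le D(P_{a^n}\|\bar P)+n\Delta.
\end{align}
\end{lemma}

\noindent\emph{Proof.}
We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen \cite{MOS}; see also \cite[Section 2.3]{LHV}. Let $\mu=\mu_1\otimes\cdots\otimes\mu_n$ be a product distribution on a finite set $\mathcal{Y}^n$, and let $t>0$. Let $\Psi$ be the tensor product of the operators $f\mapsto e^{-t}f+(1-e^{-t})\E_{\mu_i}f$. The inequality states that, for all $f\ge0$,
\begin{align}
\E_\mu\log\Psi f\ge\frac{1}{1-e^{-t}}\log\E_\mu f^{1-e^{-t}}.
\end{align}

For $\mathcal{Y}=\mathcal{Y}_1$ or $\mathcal{Y}_2$, let $\Phi$ be the $n$th tensor power of the operator $f\mapsto e^{-t}f+(1-e^{-t})\sum_{y\in\mathcal{Y}}f(y)$. It does not depend on $\mu$, and $\Phi f\ge\Psi f$ for $f\ge0$. Since $1/(1-e^{-t})\le1+1/t$, every product distribution $\mu$ and every set $B$ satisfy
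\begin{align}
\mu(B)\ge\eta/4\quad\Longrightarrow\quad\E_\mu\log\Phi1_B\ge-(1+1/t)\ell. \label{smooth1}
\end{align}
For disjoint sets $B_m$ we also have the pointwise bound
\begin{align}
\sum_m\Phi1_{B_m}\le\Phi1=\big(1+(1-e^{-t})(|\mathcal{Y}|-1)\big)^n\le e^{ntN}. \label{smooth2}
\end{align}
Let $f_{m_1}$ and $g_{m_2}$ be the images under $\Phi$ of the indicators of the decoding sets at Receivers 1 and 2, respectively.

Let $c(m_1,m_2)$ be the success probability given the two messages. Let $\bar P_0$ be the output distribution of $\bK^{\otimes n}$ when the first message is uniform. At least $\eta M_2/2$ messages $m_2$ satisfy $M_1^{-1}\sum_{m_1}c(m_1,m_2)\ge\eta/2$. By (\ref{smooth2}), one of them also satisfies
\begin{align}
\E_{\bar P_0}g_{m_2}\le\frac{2e^{ntN}}{\eta M_2}.
\end{align}
Fix this $m_2$, and let $a^n$ be its codeword. The set $\mathcal{A}=\{m_1:c(m_1,m_2)\ge\eta/4\}$ has at least $\eta M_1/4$ elements. Let $W$ be uniform on $\mathcal{A}$, and let $X_1^n$ be its codeword. Then $\bar P\le(4/\eta)\bar P_0$, so $\E_{\bar P}g_{m_2}\le e^{2\ell+ntN}/M_2$.

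Given $W=m_1$ and $X_2^n=a^n$, each receiver's output has a product distribution, under which the correct decoding set has probability at least $\eta/4$. We may therefore apply (\ref{smooth1}) and average over $W$. The variational inequality $D(P\|P')\ge\E_P\log g-\log\E_{P'}g$ now gives
\begin{align}
D(P_{a^n}\|\bar P)\ge\log M_2-(3+1/t)\ell-ntN.
\end{align}
For Receiver 1, apply the same inequality to the function $f_W(Y_1^n)$, with $P$ the joint distribution of $(W,Y_1^n)$ and $P'$ the product of its marginals. By (\ref{smooth2}), the mean under $P'$ is at most $e^{ntN}/|\mathcal{A}|\le e^{\ell+ntN}/M_1$. Hence
\begin{align}
I(X_1^n;Y_1^n)\ge I(W;Y_1^n)\ge\log M_1-(2+1/t)\ell-ntN.
\end{align}
Taking $t=\sqrt{\ell/(nN)}$ proves the lemma. \hfill$\Box$

\begin{lemma} \label{dither}
Let $\pi$ be a dither with $\delta(\pi)<\infty$. Fix a distribution of $X_1^n$ and a word $a^n$. If $X_2^n$ is independent of $X_1^n$ and has distribution $\prod_i\pi(\cdot|a_i)$, then
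\begin{align}
D(P_{a^n}\|\bar P)\le I(X_2^n;Y_2^n)+n\delta(\pi).
\end{align}
\end{lemma}

\noindent\emph{Proof.}
Taking $p=r$ to be a point mass in (\ref{defect}) shows that
\begin{align}
K_a(\cdot|x_1)\ll\bK(\cdot|x_1)\quad\text{for all $a$ and $x_1$}. \label{abscont}
\end{align}
Thus $\Lambda(b^n)=D(P_{b^n}\|\bar P)$ is finite for every $b^n$.

Fix an index $i$ and the letters $b_j$, $j\ne i$. Write $y'=(y_j)_{j\ne i}$, and let $P'$ and $\bar P'$ be the distributions of $y'$ under $P_{b^n}$ and $\bar P$. For $y'$ with $P'(y')>0$, let $p_{y'}$ be the conditional distribution of $X_{1i}$ given that the channels $K_{b_j}$, $j\neq i$, produced $y'$. Let $r_{y'}$ be the corresponding conditional distribution when each of these channels is replaced by $\bK$. By (\ref{abscont}), $r_{y'}$ is well defined and $p_{y'}\ll r_{y'}$. None of $P'$, $\bar P'$, $p_{y'}$ and $r_{y'}$ depends on $b_i$.

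Because the channels are memoryless, the chain rule for divergence gives
\begin{align}
\Lambda(b^n)=D(P'\|\bar P')+\sum_{y'}P'(y')\,D(p_{y'}K_{b_i}\|r_{y'}\bK).
\end{align}
Applying (\ref{defect}) to each term of the sum, we get
\begin{align}
\Lambda(b^n)\le\sum_b\pi(b|b_i)\,\Lambda(b^{i-1},b,b_{i+1}^n)+\delta(\pi).
\end{align}
Starting from $a^n$ and using this for $i=1,\dots,n$ in turn yields $\Lambda(a^n)\le\E\Lambda(X_2^n)+n\delta(\pi)$. By (\ref{Kbar}), the average of $P_{X_2^n}$ over $X_2^n$ is $\bar P$. Therefore $\E\Lambda(X_2^n)=I(X_2^n;Y_2^n)$. \hfill$\Box$

\begin{lemma} \label{single}
Let $X_1^n$ and $X_2^n$ be as in Lemma \ref{dither}. If $V_J\succeq V_1$ and $V_J\succeq\bK$, then
\begin{align}
\tfrac1n\big(I(X_1^n;Y_1^n),\,I(X_2^n;Y_2^n)\big)\in\mathcal{G}_o(\pi,J).
\end{align}
\end{lemma}

\noindent\emph{Proof.}
Generate $J^n$ from $X_1^n$ through $V_J^{\otimes n}$, conditionally independently of everything else, and put
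\begin{align}
T_i=(X_{2i},Y_{2i}),\qquad U_i=(J^{i-1},T_{i+1}^n).
\end{align}
The letters $X_{2i}$ are independent. Hence, given $X_1^n$, the variables $J_1,\dots,J_n,T_1,\dots,T_n$ are independent, and the distributions of $J_i$ and $T_i$ depend only on $X_{1i}$. It follows that $X_{2i}$ is independent of $(U_i,X_{1i})$, and that the outputs at time $i$ are independent of $U_i$ given $(X_{1i},X_{2i})$. Also, the channel from $X_{1i}$ to $Y_{2i}$ is $\bK$.

For the first rate, memorylessness gives
\begin{align}
I(X_1^n;Y_1^n)\le\sum_iI(X_{1i};Y_{1i}). \label{s1}
\end{align}
For the second rate,
\begin{align}
I(X_2^n;Y_2^n)&=\sum_iI(X_{2i};Y_2^n|X_{2,i+1}^n)\nonumber\\
&=\sum_iI(X_{2i};Y_2^{i-1},Y_{2i},T_{i+1}^n) \label{s2a}\\
&\le\sum_iI(X_{2i};J^{i-1},Y_{2i},T_{i+1}^n) \label{s2b}\\
&=\sum_iI(X_{2i};Y_{2i}|U_i). \label{s2}
\end{align}
Here (\ref{s2a}) and (\ref{s2}) use the independence of $X_{2i}$ from $X_{2,i+1}^n$ and from $U_i$, respectively. To obtain (\ref{s2b}), condition on a value of $(Y_{2i},T_{i+1}^n)$. Given $(X_{2i},X_1^{i-1})$, the sequences $Y_2^{i-1}$ and $J^{i-1}$ are still outputs of $\bK^{\otimes(i-1)}$ and $V_J^{\otimes(i-1)}$ with input $X_1^{i-1}$. Since the less noisy order is preserved under products,
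\[
I(X_{2i};Y_2^{i-1}|Y_{2i},T_{i+1}^n)\le I(X_{2i};J^{i-1}|Y_{2i},T_{i+1}^n).
\]

For the sum rate, $V_J\succeq V_1$ gives $I(X_1^n;Y_1^n)\le I(X_1^n;J^n)$. Independence of the two inputs gives $I(X_2^n;Y_2^n)=I(X_1^n,X_2^n;Y_2^n)-I(X_1^n;T^n)$. By memorylessness and Lemma \ref{KM} with $S=X_1^n$,
\begin{align}
I(X_1^n;Y_1^n)&+I(X_2^n;Y_2^n)\nonumber\\
&\le I(X_1^n;J^n)-I(X_1^n;T^n)+\sum_iI(X_{1i},X_{2i};Y_{2i})\nonumber\\
&=\sum_i\big[I(X_{1i};J_i|U_i)-I(X_{1i};Y_{2i}|X_{2i},U_i)+I(X_{1i},X_{2i};Y_{2i})\big]\nonumber\\
&=\sum_i\big[I(X_{1i};J_i|U_i)+I(U_i,X_{2i};Y_{2i})\big]. \label{s3}
\end{align}
The last step uses $I(X_{1i},X_{2i};Y_{2i})=I(U_i,X_{1i},X_{2i};Y_{2i})$.

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of all other variables. Set $U=U_Q$, $X_1=X_{1Q}$ and $X_2=X_{2Q}$. The resulting distribution lies in $\mathcal{P}_\pi$. After division by $n$, (\ref{s1}), (\ref{s2}) and (\ref{s3}) become (\ref{G1})--(\ref{G3}). \hfill$\Box$

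\medskip
By Lemmas \ref{code} and \ref{dither}, the pair in (\ref{finite}) is at most the pair in Lemma \ref{single} in each coordinate. The region $\mathcal{G}_o(\pi,J)$ contains every nonnegative pair below one of its points, so (\ref{finite}) follows. The last assertion of the theorem follows by letting $n\to\infty$ and $\eta\to1$, because $\mathcal{G}_o(\pi,J)$ is closed.

\subsection{Proof of Proposition \ref{classes}} \label{propproof}
\emph{Case (a).}
Condition 2 says that $H(p\bK)=\tau$ for all $p$. By strict concavity of entropy, all rows of $\bK$ equal one distribution $q^*$. Every channel is then less noisy than $\bK$, so Condition B holds.

Fix $p$ and $a$. By the definition of $\tau$, we have $H((1-s)q^*+s\,pK_a)\le H(q^*)$ for $s\in[0,1]$. The right derivative at $s=0$ is therefore nonpositive. This forces $pK_a\ll q^*$ and $-\sum_y(pK_a)(y)\log q^*(y)\le\tau$. Using Condition 1, we obtain
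\begin{align}
D(pK_a\|q^*)\le\tau-H(pK_a)=\tau-\sum_bp^*(b)H(pK_b)=\sum_bp^*(b)D(pK_b\|q^*).
\end{align}
Since $r\bK=q^*$ for all $r$, this is (\ref{defect}) with $\delta=0$.

\medskip\noindent
\emph{Case (b).}
Discard the outputs whose column in $\bK$ is zero. They never occur, because $p^*$ is strictly positive. Fix $a$ and put $M=K_a-\bK$. For a strictly positive $p$, the distribution $p^*$ is an interior maximizer of the output entropy, so
\begin{align}
\sum_y(pM)(y)\log(p\bK)(y)=0. \label{stationary}
\end{align}
The rows of $M$ sum to zero. Hence (\ref{stationary}) holds for all strictly positive vectors $p$, normalized or not.

Group the outputs into classes $c$ of proportional columns of $\bK$. For $y\in c$, write $(p\bK)(y)=\kappa_yL_c(p)$. Here $\kappa_y>0$, and the $L_c$ are nonzero, pairwise nonproportional linear forms with nonnegative coefficients. Define the linear forms
\[
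m_c(p)=\sum_{y\in c}(pM)(y),\qquad \tilde m(p)=\sum_y(pM)(y)\log\kappa_y.
\]
Then (\ref{stationary}) reads
\begin{align}
\tilde m(p)+\sum_cm_c(p)\log L_c(p)=0. \label{logidentity}
\end{align}

Fix a strictly positive $p$. Choose a vector $v$ for which the numbers $\theta_c=L_c(v)/L_c(p)$ are nonzero and distinct; only finitely many hyperplanes must be avoided. Write $m_c(p+sv)=\alpha_c+\beta_c(1+s\theta_c)$. Differentiating (\ref{logidentity}) twice along $p+sv$ gives, for all small $s$,
\begin{align}
\sum_c\theta_c^2\left(\frac{\beta_c}{1+s\theta_c}-\frac{\alpha_c}{(1+s\theta_c)^2}\right)=0.
\end{align}
The poles are distinct, so uniqueness of partial fractions gives $\alpha_c=\beta_c=0$. Thus every $m_c$ vanishes on the positive orthant, and hence identically. By (\ref{logidentity}), so does $\tilde m$.

For every $p$ and every strictly positive $r$, it follows that
\begin{align}
\sum_y(pM)(y)\log(r\bK)(y)=\tilde m(p)+\sum_cm_c(p)\log L_c(r)=0.
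\end{align}
By continuity the left side also vanishes whenever $p\ll r$, since then $(pM)(y)=0$ wherever $(r\bK)(y)=0$. Therefore
\begin{align}
D(pK_a\|r\bK)=-H(pK_a)-\sum_y(p\bK)(y)\log(r\bK)(y).
\end{align}
By Condition 1, the right side does not depend on $a$. Hence $\delta(\pi)=0$.

\medskip\noindent
\emph{Case (c).}
Let $\Gamma$ be the group and let $O(y)$ be the orbit of $y$. Then
\begin{align}
\frac1{|\Gamma|}\sum_{g\in\Gamma}V_2(y|x_1,ga)=\frac1{|\Gamma|}\sum_{g\in\Gamma}V_2(g^{-1}y|x_1,a)=\frac{V_2(O(y)|x_1,a)}{|O(y)|}.
\end{align}
This does not depend on $a$, so $\pi$ is a dither, and the output of $\bK$ is uniform given its orbit. In particular, $r\bK$ is invariant under $\Gamma$. Since $pK_{ga}$ is the image of $pK_a$ under $g$, we have $D(pK_{ga}\|r\bK)=D(pK_a\|r\bK)$. Hence $\delta(\pi)=0$.

\subsection{Proof of Theorem \ref{counter}} \label{counterproof}
In this subsection logarithms are to base 5. Let $X_1=(B_0,B_1,B_2)\in\mathbb{F}_5^3$, with indices taken modulo 3, and let $X_2\in\mathbb{F}_5$. Receiver 1 sees $X_1$ with probability $1/2$ and an erasure otherwise. Receiver 2 sees a state $\Sigma=(E,j)$, drawn afresh at each use and independently of the inputs. Here $E$ is Bernoulli with parameter $1/10$, and $j$ is independent of $E$ and uniform on $\{0,1,2\}$. Receiver 2 also sees
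\begin{align}
(B_j,\,X_2)\quad\text{if }E=0,\qquad\qquad(B_j,\,B_{j+1},\,B_{j+2}+X_2)\quad\text{if }E=1.
\end{align}
Translating $X_2$ translates the last output coordinate. So Condition 1 holds, and Condition A holds by Proposition \ref{classes}(c). A uniform $X_2$ makes that coordinate uniform and independent of the rest of the output, and so maximizes $H(Y_2)$ for every $p(x_1)$.

We first bound $\mathcal{G}_I$. For $p\in\mathcal{P}$, put
\[
h_1=\frac13\sum_{k=0}^2H(B_k|U,Q),\qquad h_2=\frac13\sum_{k=0}^2H(B_k,B_{k+1}|U,Q),\qquad h_3=H(X_1|U,Q).
\]
Then $h_2\le2h_1$ and $I(X_1;Y_1|U,Q)=h_3/2$. At Receiver 2,
\begin{align}
H(Y_2|\Sigma,X_2,U,Q)&=0.9h_1+0.1h_3,\\
H(Y_2|\Sigma,U,Q)&\le1+0.9h_1+0.1h_2,\\
H(Y_2|\Sigma,Q)&\le2.1.
\end{align}
Every pair in $\mathcal{G}(p,Y_1)$ therefore satisfies
\begin{align}
R_2\le1-0.1(h_3-h_2),\qquad R_1+R_2\le2.1+0.4h_3-0.9h_1.
\end{align}
Adding four times the first inequality to the second gives
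\begin{align}
R_1+5R_2\le6.1+0.4h_2-0.9h_1\le6.1. \label{HKline}
\end{align}

Now group the channel uses in pairs. In each pair, Transmitter 1 sends a vector $x=(b_0,b_1,b_2)$ and then
\begin{align}
x'=x+(b_0+b_1+b_2)(1,1,1).
\end{align}
The coordinates of $x'$ sum to $-(b_0+b_1+b_2)$ in $\mathbb{F}_5$, so the map $x\mapsto x'$ is its own inverse. Each coordinate of either vector is thus a linear form in the other vector, with all three coefficients nonzero.

Whenever $E=1$, Receiver 2 sees two coordinates of the current vector and at least one coordinate of the other vector in the pair. It can solve for the third coordinate and subtract it. It thus recovers every symbol of Transmitter 2, and $R_2=1$.

Receiver 1 learns $x$ unless both uses are erased, which happens with probability $1/4$. An outer erasure code therefore achieves any rate below $\frac12\cdot\frac34\cdot3=\frac98$. Hence $(9/8,1)\in\mathcal{C}$. This point has $R_1+5R_2=6.125$, so by (\ref{HKline}) it is not in $\mathcal{G}_I$.

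\begin{thebibliography}{99}

\bibitem{CE87}
M.~H.~M. Costa and A.~El Gamal. The capacity region of the discrete memoryless interference channel with strong interference. \emph{IEEE Trans. Inf. Theory}, 33(5), 1987.

\bibitem{EC82}
A.~El Gamal and M.~H.~M. Costa. The capacity region of a class of deterministic interference channels. \emph{IEEE Trans. Inf. Theory}, 28(2), 1982.

\bibitem{CM09}
H.-F. Chong and M.~Motani. The capacity region of a class of semideterministic interference channels. \emph{IEEE Trans. Inf. Theory}, 55(2), 2009.

\bibitem{Benzel}
R.~Benzel. The capacity region of a class of discrete additive degraded interference channels. \emph{IEEE Trans. Inf. Theory}, 25(2), 1979.

\bibitem{LU08}
N.~Liu and S.~Ulukus. The capacity region of a class of discrete degraded interference channels. \emph{IEEE Trans. Inf. Theory}, 54(9), 2008.

\bibitem{GNZ}
A.~Gohari, C.~Nair, and J.~Zhao. On the capacity region of some classes of interference channels. In \emph{Proc. IEEE ISIT}, 2024.

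\bibitem{HK}
T.~S. Han and K.~Kobayashi. A new achievable rate region for the interference channel. \emph{IEEE Trans. Inf. Theory}, 27(1), 1981.

\bibitem{NXY}
C.~Nair, L.~Xia, and M.~Yazdanpanah. Sub-optimality of the Han--Kobayashi achievable region for interference channels. arXiv:1502.02589, 2015.

\bibitem{KK}
O.~Kosut and J.~Kliewer. Strong converses are just edge removal properties. arXiv:1706.08172, 2017.

\bibitem{LG}
N.~Liu and A.~Goldsmith. Capacity regions and bounds for a class of Z-interference channels. arXiv:0808.0876, 2008.

\bibitem{ZG}
Y.~Zhu and D.~Guo. Ergodic fading one-sided interference channels without state information at transmitters. arXiv:0911.1082, 2009.

\bibitem{KMimage}
J.~K\"orner and K.~Marton. Images of a set via two channels and their role in multi-user communication. \emph{IEEE Trans. Inf. Theory}, 23(6), 1977.

\bibitem{GN}
A.~Gohari and C.~Nair. Outer bounds for multiuser settings: The auxiliary receiver approach. \emph{IEEE Trans. Inf. Theory}, 68(2), 2022.

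\bibitem{LHV}
J.~Liu, R.~van Handel, and S.~Verd\'u. Second-order converses via reverse hypercontractivity. arXiv:1812.10129, 2018.

\bibitem{KMcomp}
J.~K\"orner and K.~Marton. Comparison of two noisy channels. In \emph{Topics in Information Theory}. North-Holland, 1977.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Academic Press, 1981.

\bibitem{CMGE}
H.-F. Chong, M.~Motani, H.~K. Garg, and H.~El Gamal. On the Han--Kobayashi region for the interference channel. \emph{IEEE Trans. Inf. Theory}, 54(7), 2008.

\bibitem{EK}
A.~El Gamal and Y.-H. Kim. \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{MOS}
E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, 23(3), 2013.

\end{thebibliography}

\end{document}
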